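\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,enumerate}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE \bf Accelerated consensus without clocks: \\ sharp limits for memory of local averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In synchronous networks, one step of memory gives linear consensus a square-root speed-up. We determine how much of this survives when the agents of a connected undirected network wake at independent Poisson times, have no clock, read only their local average, and update a finite memory by a fixed linear rule. If the nonzero weights are bounded below, a common rule brings $n$ agents to consensus in mean square with time constant $O(n\log^{2/3}n)$, or $O(n^{1+1/(6M-5)})$ with a fixed number $M\ge2$ of registers. On rings of even length, no common rule improves either order. For arbitrary weights and spectral gap $\delta$, the worst-case optimum has order $\delta^{-2/3}$, even if each agent has its own rule and any finite memory. Finally, on large tori of fixed dimension at least three, the Memory of Local Averages model keeps the square-root speed-up, while the classical accelerated averaging model gains at most a constant factor. The consensus value of our rules is random, with the initial average as its mean.
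\end{abstract}

\section{Introduction}

Repeated local averaging is the basic way in which a network reaches agreement. In the DeGroot model \cite{degroot}, this takes time of order $1/\delta$, where $\delta$ is the spectral gap. The accelerated averaging model of Muthukrishnan et al.\ \cite{muthu} lets each agent remember its previous state, and reduces the time to order $1/\sqrt\delta$. Bhaskar et al.\ \cite{mla} let each agent remember its previous \emph{local average} instead. They showed that this Memory of Local Averages (MLA) model converges on periodic networks and is the fastest of the three for certain spectra.

Their comparison raises two questions. How fast can agents agree by remembering local averages, and does it matter what they remember? For synchronous updates, the worst-case answers are known. If only bounds on the extreme eigenvalues are available, one stored state is optimal, and neither longer memory nor memory of local averages helps \cite{sarlette,yi,dai}. In this paper we remove the common clock. Each agent wakes at random, reads its local average and applies a linear rule to its memory. Both answers then change.

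First, we find the optimal speed as a function of the memory. With weights bounded below, synchronous agents can agree in time linear in their number $n$ \cite{olshevsky}. Without clocks, the best worst-case time constant of a common rule has order
\[
n^{1+1/(6M-5)}\quad\text{and}\quad n\log^{2/3}n,
\]
for a fixed number $M\ge2$ of registers and for unrestricted finite memory, respectively. The lower bounds hold on the ring of even length $n$ (Theorems \ref{upper} and \ref{ring}). Thus every additional register lowers the exponent, but linear time is never reached. Second, we prove a speed limit for every undirected network without self-loops, which also applies when agents use different rules (Theorem \ref{limit}). It shows that for arbitrary weights the worst-case exponent of $1/\delta$ is $2/3$ rather than $1/2$. Third, we separate the two models compared in \cite{mla} by a polynomial factor. On a large torus of side $m$ and fixed dimension $d\ge3$, MLA achieves a time constant of order $m$, while accelerated averaging needs at least order $m^2$ for every value of its parameter (Theorem \ref{compare}).

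Our activation model is that of the asynchronous DeGroot dynamics, whose memoryless version is analyzed in \cite{elboim}. Accelerated coordinate descent and the accelerated gossip schemes of \cite{nesterov,loizou,even} allow random activations, but use a global iteration counter or a common continuous time. The closest earlier work concerns pairwise gossip with shift registers that change only at activations \cite{cao}. For that scheme, Liu et al.\ \cite{liu} prove acceleration of the expected state and give a sufficient condition for mean-square convergence. Our results concern the mean-square rate, and their lower bounds cover whole classes of linear rules. They do not cover nonlinear protocols, such as synchronizers that exchange round numbers \cite{awerbuch}.

We treat asynchrony as multiplicative noise in a feedback loop, a standard viewpoint in stochastic control \cite{filo}. The role of dimension resembles that found for additive noise in \cite{bamieh}. The main new step is Lemma \ref{budget}: agents move by jumps that their neighbors cannot predict, and no linear memory can cancel the resulting noise.

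\section{The Asynchronous Model}

\subsection{Model formulation}

Let $A=[a_{ij}]$ be the weight matrix of a network of $n\ge2$ agents. The following is assumed throughout.

\begin{assumption}\label{basic}
$A$ is non-negative, row-stochastic, symmetric and irreducible.
\end{assumption}

The matrix $L=I-A$ has eigenvalues $0=\ell_1<\ell_2\le\dots\le\ell_n\le2$ and orthonormal eigenvectors $v_k$. We write $\lambda_k=1-\ell_k$ and call $\ell_2$ the spectral gap. The \emph{torus} $\mathbb Z_m^d$ has $n=m^d$ agents and weight $1/(2d)$ between nearest neighbors. The \emph{ring} is the case $d=1$.

Agent $i$ holds registers $\xi_i\in\mathbb R^{M_i}$ and displays the state $x_i=\mathbf c_i^T\xi_i$. It is activated by a Poisson process $N_i$ of rate one, and these processes are independent. At an activation it reads $y_i=(Ax)_i$ and sets
\begin{equation}\label{rule}
\xi_i\leftarrow F_i\xi_i+\mathbf b_i y_i .
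\end{equation}
Nothing changes between activations. The coefficients are arbitrary real constants, except that consensus must be an equilibrium: there is a vector $\xi_i^*$ with
\begin{equation}\label{equil}
F_i\xi_i^*+\mathbf b_i=\xi_i^*,\qquad \mathbf c_i^T\xi_i^*=1 .
\end{equation}
A \emph{protocol} assigns such a rule to each agent, and may depend on $A$. The rule is \emph{common} if it is the same for all agents. The models of \cite{mla} and \cite{muthu} give common rules with two registers:
\begin{align}
\text{MLA:}\quad &(x_i,z_i)\leftarrow(\gamma y_i+(1-\gamma)z_i,\ y_i),\label{mla}\\
\text{accel.\ averaging:}\quad &(x_i,z_i)\leftarrow(\beta y_i+(1-\beta)z_i,\ x_i).\label{aa}
\end{align}
Both reduce to the DeGroot model when the parameter is $1$.

For $0<r\le1/2$ and a process $g$, put
\[
\|g\|^2=\int_0^\infty e^{2rt}\,\E|g(t)|^2\dd t .
\]
Stack the $\xi_i$ into $\xi$ and the $\xi_i^*$ into $\xi^*$. A protocol \emph{attains rate $r$} if $\|\operatorname{dist}(\xi,\mathbb R\xi^*)\|<\infty$ for every initial state. Its \emph{time constant} is the infimum of $1/r$ over the attained rates. Each agent is activated once per unit time on average, so this is comparable to a number of synchronous rounds.

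For a strictly proper rational function $k(s)$ with poles in $\re s<-r$, we write $\|k\|$ for the norm of its inverse Laplace transform. Thus $2\pi\|k\|^2=\int|k(-r+\ii\omega)|^2\dd\omega$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. They may depend on $d$, $M$ and the weight bound $a$ when these occur, but on nothing else.

\subsection{Augmented system}

Let $\psi_i=(F_i-I)\xi_i+\mathbf b_iy_i$ be the jump that agent $i$ would make if activated, and let $\tilde N_i(t)=N_i(t)-t$. Define the block-diagonal matrices $\mathcal B=\diag(\mathbf b_i)$ and $\mathcal C=\diag(\mathbf c_i^T)$, and put
\[
\hat A=\diag(F_i-I)+\mathcal BA\mathcal C,\qquad R(s)=\mathcal C(sI-\hat A)^{-1}\mathcal B .
\]
If $E_i$ embeds the $i$th block, then
\begin{equation}\label{duhamel}
\xi(t)=e^{t\hat A}\xi(0)+\sum_i\int_0^te^{(t-\tau)\hat A}E_i\psi_i(\tau-)\dd\tilde N_i(\tau).
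\end{equation}
All moments are finite on bounded time intervals, since an activation multiplies $|\xi|$ by a bounded factor. For deterministic kernels $k_i$ and adapted processes $g_i$, the It\^o isometry gives
\begin{multline}\label{ito}
\Big\|\sum_i\int_0^{t}k_i(t-\tau)g_i(\tau-)\dd\tilde N_i(\tau)\Big\|^2\\
=\sum_i\int_0^\infty e^{2rt}\|k_i(t)g_i\|^2\dd t .
\end{multline}
If the norms on both sides are restricted to a time interval $[0,T]$, then (\ref{ito}) holds with $\le$.

\begin{lemma}\label{aug}
Suppose that a protocol attains rate $r$. Then $R(s)$ is symmetric. Its only possible pole in $\re s\ge-r$ is a simple pole at $0$, with residue a multiple of $\one\one^T$. Moreover, $LR(s)L\to L$ as $s\to0$.
\end{lemma}

\begin{proof}
Let $h_i(s)=\mathbf c_i^T((s+1)I-F_i)^{-1}\mathbf b_i$ and $H=\diag(h_i)$. For large $s$,
\begin{equation}\label{RH}
R=(I-HA)^{-1}H=H+HAH+\cdots,
\end{equation}
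which is symmetric. We have $\E\xi(t)=e^{t\hat A}\xi(0)$ and $\hat A\xi^*=0$. By Jensen's inequality, the map induced by $\hat A$ modulo $\mathbb R\xi^*$ has all its eigenvalues in $\re s<-r$. Hence $0$ is a simple eigenvalue, and $s(sI-\hat A)^{-1}\to\xi^*\pi^T$ for some vector $\pi$. The residue $\one\pi^T\mathcal B$ is symmetric, so it is a multiple of $\one\one^T$.

Let $\Xi=\diag(\xi_i^*)$. By (\ref{equil}), $\hat A\Xi=-\mathcal BL$ and $\mathcal C\Xi=I$. Therefore
\[
R(s)L=I-s\,\mathcal C(sI-\hat A)^{-1}\Xi\to I-\one\pi^T\Xi .
\]
Multiplying by $L$ on the left finishes the proof.
\end{proof}

\section{Convergence Guarantees and Consensus Value}

\subsection{A convergence criterion}

Our rules remember the discrepancy $f_i=y_i-x_i$ on several time scales. An activated agent performs the simultaneous updates
\begin{equation}\label{multi}
\begin{aligned}
x_i&\leftarrow x_i+\kappa f_i+\textstyle\sum_{j=0}^J u_{ji},\\
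u_{ji}&\leftarrow(1-\eta_j)u_{ji}+\theta p_jf_i,\qquad 0\le j\le J .
\end{aligned}
\end{equation}
This is a common rule with $J+2$ registers. In this section all its parameters are positive, $\sum_jp_j=1$ and $p_0\ge1/2$. Define
\begin{align*}
\alpha(\ell)&=\ell+\eta_0+\sum_jp_j\min\{\eta_j,\theta\ell/\eta_j\},\\
\Gamma&=\max_i\sum_k v_k(i)^2/\alpha(\ell_k).
\end{align*}
The quantity $\alpha(\ell)$ measures the damping of the mode with eigenvalue $\ell$.

\begin{lemma}\label{criterion}
There are absolute constants $\kappa,c_0\in(0,1)$ such that (\ref{multi}) attains rate $r=\eta_0/48$ whenever
\[
\theta\le c_0,\quad\theta^2\Gamma\le c_0,\quad\eta_0^2\le\theta\ell_2,\quad\eta_0\le\eta_j\le2\sqrt\theta\ \ \forall j .
\]
\end{lemma}

\begin{proof}
We first estimate each mode and then close the noise loop. Take $\kappa\le1/48$. In this proof $C$ does not depend on $\kappa$.

\textit{Part 1}: Fix $\ell\in[\ell_2,2]$ and put
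\[
P(s)=\kappa+\sum_j\frac{\theta p_j}{s+\eta_j},\quad D=s+\ell P,\quad\Omega=\sqrt{2\theta\ell}\ge\eta_0 .
\]
For $s=\sigma+\ii\omega$ with $-r\le\sigma\le0$, let $\eta_j'=\eta_j+\sigma\in[\eta_j/2,\eta_j]$. Then
\begin{align*}
\re D&=\sigma+\kappa\ell+\theta\ell\sum_j\frac{p_j\eta_j'}{\eta_j'^2+\omega^2},\\
\im D&=\omega\Big(1-\theta\ell\sum_j\frac{p_j}{\eta_j'^2+\omega^2}\Big).
\end{align*}
If $|\omega|\ge\Omega$, then $|\im D|\ge|\omega|/2$ and $\re D\ge\kappa\ell-r$. If $|\omega|\le\Omega$, the $j$th term of the sum contributes at least $\frac16p_j\min\{\eta_j,\theta\ell/\eta_j\}$ to $\re D$. For $j=0$ this bound is at least $\eta_0/12=4r$. It follows that
\begin{equation}\label{Dbounds}
\begin{aligned}
|D|&\ge(|\omega|+\kappa\ell)/5&&\text{for }|\omega|\ge\Omega,\\
\re D&\ge\kappa\alpha(\ell)&&\text{for }|\omega|\le\Omega .
\end{aligned}
\end{equation}
Also $\re D>0$ for $\sigma>0$. Thus $D$ has no zero in $\re s\ge-r$.

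From now on let $\sigma=-r$. Since $1/D=1/s+O(s^{-2})$ at infinity, contour integration gives $\int\re(1/D)\dd\omega=\pi$. For $|\omega|\ge\Omega$ we have $\re(1/D)\ge-4r/\omega^2$. Hence
\[
\kappa\alpha(\ell)\int_{|\omega|\le\Omega}|D|^{-2}\dd\omega\le\pi+8r/\Omega\le4 .
\]
By (\ref{Dbounds}), the integral of $|D|^{-2}$ over $|\omega|\ge\Omega$ is at most $50/(\Omega+\kappa\ell)\le50/(\kappa\alpha(\ell))$. So
\begin{equation}\label{H2a}
\|1/D\|^2\le C/(\kappa\alpha(\ell)).
\end{equation}
Next use $\ell P/D=1-s/D$ for $|\omega|\le\Omega$, and $|\ell P|\le\kappa\ell+\theta\ell/|\omega|$ for $|\omega|\ge\Omega$. With (\ref{Dbounds}), (\ref{H2a}) and $\alpha(\ell)\ge\ell$, this gives
\begin{equation}\label{H2b}
\|\ell P/D\|^2\le C(\kappa+\sqrt\theta+\theta/\kappa)=:\varepsilon^2 .
\end{equation}
The terms of $P$ lie in a common quadrant, so $|P|\ge\theta p_0/|s+\eta_0|$. Together with $\eta_j\ge\eta_0\ge2r$, this yields
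\begin{equation}\label{quadrant}
\theta/|s+\eta_j|\le2|P|,\qquad|s|\le|s+\eta_j| .
\end{equation}

\textit{Part 2}: Let $w$ and $w_j$ be the noise inputs with components $f_i\dd\tilde N_i$ and $u_{ji}\dd\tilde N_i$. Apart from initial conditions, the equations in mode $\ell$ are $f=-\ell x$ and
\begin{align*}
sx&=\kappa(f+w)+\textstyle\sum_j(u_j+w_j),\\
(s+\eta_j)u_j&=\theta p_j(f+w)-\eta_jw_j .
\end{align*}
Solving them gives the transforms of the kernels in (\ref{duhamel}):
\begin{align*}
f&=-\frac{\ell P}{D}w-\frac\ell D\sum_l\frac{s\,w_l}{s+\eta_l},\\
u_j&=\frac{\theta p_j}{s+\eta_j}\Big(\frac sDw-\frac\ell D\sum_l\frac{s\,w_l}{s+\eta_l}\Big)-\frac{\eta_jw_j}{s+\eta_j}.
\end{align*}
These also hold for $\ell=0$, where $D=s$. In that mode the coefficient of $w$ in $u_j$ has squared norm at most $\theta^2p_j^2/\alpha(0)$.

By (\ref{ito}), a kernel $k(s,L)$ applied to the noise $g_i\dd\tilde N_i$ produces an output of squared norm at most $\|g\|^2\max_i\sum_{l}v_l(i)^2\|k(\cdot,\ell_l)\|^2$. Let $X=\|f\|$ and $U=\sum_j\|u_j\|$, with the norms restricted to $[0,T]$. By (\ref{H2a})--(\ref{quadrant}), the bound $\|\eta_j/(s+\eta_j)\|^2\le\eta_j$ and the triangle inequality,
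\begin{equation}\label{smallgain}
\begin{aligned}
X&\le K+\varepsilon X+C\kappa^{-1/2}U,\\
U&\le K+C\theta(\Gamma/\kappa)^{1/2}X+(2\varepsilon+2\theta^{1/4})U .
\end{aligned}
\end{equation}
Here $K$ bounds the contribution of the initial state. It is finite and independent of $T$, because the poles of that contribution are zeros of $D$ or points $-\eta_j$.

Choose $\kappa$ and then $c_0$ so small that $\varepsilon\le1/8$, $\theta^{1/4}\le1/8$ and $C^2\theta\sqrt\Gamma/\kappa\le1/8$. Then (\ref{smallgain}) bounds $X$ and $U$ by a constant times $K$, uniformly in $T$. Finally, $\operatorname{dist}(\xi,\mathbb R\xi^*)\le|f|/\ell_2+\sum_j|u_j|$.
\end{proof}

\subsection{Guarantees for connected undirected networks}

Let $0<\delta\le\min\{\ell_2,1\}$, and let $\nu$ be any function with
\[
\nu(\ell)\ge\max_i\sum_{k:\,\ell_k\le\ell}v_k(i)^2\qquad\text{for }\ell\ge\delta .
\]
Put $s_j=\nu(4^{j+1}\delta)^{1/2}(4^j\delta)^{-1/4}$, and let $S$ be the sum of the $s_j$ over $0\le j\le\log_4(2/\delta)$.

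\begin{theorem}\label{upper}
Under Assumption \ref{basic}, a common rule that depends only on $\delta$ and $\nu$ and has $O(\log(2/\delta))$ registers has time constant at most $C\delta^{-1/2}S^{2/3}$. Moreover, common rules achieve the following time constants:
\begin{enumerate}[(i)]
\item $O(\delta^{-2/3})$ on every network with $\ell_2\ge\delta$, with two registers;
\item $O(m)$ on $\mathbb Z_m^d$ for fixed $d\ge2$;
\item $O(n\log^{2/3}n)$ on every network whose nonzero weights are at least a fixed $a>0$, with $O(\log n)$ registers;
\item $O(n^{1+1/(6M-5)})$ on the same networks as $n\to\infty$, with a fixed number $M\ge2$ of registers.
\end{enumerate}
The rules in (iii) and (iv) depend on the network only through $n$ and $a$.
\end{theorem}

\begin{proof}
In each case we apply Lemma \ref{criterion} with $\eta_0=\sqrt{\theta\delta}$. Let $c_1$ be a sufficiently small constant.

For the general bound take $J=\lfloor\log_4(2/\delta)\rfloor$, $\eta_j=2^j\eta_0$ and $\theta=c_1S^{-4/3}$. This $\theta$ is small because $S\ge s_J\ge2^{-1/4}$. Take $p_j=s_j/(2S)$ for $j\ge1$ and $p_0=1/2+s_0/(2S)$. If $4^j\delta\le\ell<4^{j+1}\delta$, then $\alpha(\ell)\ge p_j\eta_j$. Also $\alpha(0)\ge p_0\eta_0$. Hence
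\[
\Gamma\le\sum_j\frac{\nu(4^{j+1}\delta)}{p_j\eta_j}\le\frac{2S^2}{\sqrt\theta},\qquad\theta^2\Gamma\le2c_1^{3/2}.
\]

(i) Take $J=0$ and $\theta=c_1\delta^{1/3}$, and use $\Gamma\le1/\eta_0$.

(ii) The Fourier eigenvalues of the torus allow $\delta\asymp m^{-2}$ and $\nu(\ell)=C\ell^{d/2}$. Then $S\le C$ for $d\ge2$.

(iii) We use a standard path argument; see \cite{lyons}. Let $\phi$ be the projection of the $i$th coordinate vector onto the eigenvectors with $0<\ell_k\le\ell$, and suppose $\mu=\phi_i=|\phi|^2>0$. At most $4/\mu$ entries of $\phi$ exceed $\mu/2$, and not all do, since $\one^T\phi=0$. So a path with at most $4/\mu$ edges leads from $i$ to an entry at most $\mu/2$. Cauchy--Schwarz along it gives
\[
\frac{\mu^2}4\le\frac4\mu\cdot\frac{\phi^TL\phi}a\le\frac{4\ell}a .
\]
For $\ell=\ell_2$, some $i$ has $\mu\ge1/n$. We may therefore take $\delta=a/(16n^2)$ and, after adding the mass $1/n$ at $\ell_1$, $\nu(\ell)=8\sqrt{\ell/a}$. Then $S\le C\log n$.

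(iv) Keep these $\delta$ and $\nu$. A dyadic sum gives
\begin{equation}\label{resolvent}
\sum_k v_k(i)^2/(t+\ell_k)\le Ct^{-1/2}\qquad(t\ge\delta).
\end{equation}
Take $J=M-2$, all $p_j\ge1/(2M)$, and $\theta=c_1n^{-2/(6M-5)}$, which exceeds $\delta$ for large $n$. Put $\eta_j=\eta_0\varrho^j$ for $0\le j\le M-1$, where $\varrho=(\theta/\delta)^{1/(2M-2)}$. The auxiliary value $\eta_{M-1}$ equals $\theta$.

For $0\le j\le J$ and $\eta_j^2\le\theta\ell\le\eta_{j+1}^2$, we have $\alpha(\ell)\ge c(\eta_j+\theta\ell/\eta_{j+1})$. For $j=J$ this holds without the upper restriction on $\ell$, and for $j=0$ it also holds at $\ell=0$. By (\ref{resolvent}) with $t=\eta_j\eta_{j+1}/\theta$, each range contributes at most $C\sqrt{\varrho/\theta}$ to $\Gamma$. Thus
\[
\theta^2\Gamma\le C\theta^{3/2}\varrho^{1/2}\le C(\theta^{6M-5}n^2)^{1/(4M-4)}\le c_0 ,
\]
and the attained rate has order $\sqrt\theta/n$.
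\end{proof}

\subsection{Value of convergence}

\begin{lemma}\label{value}
Suppose that (\ref{multi}) attains a positive rate and starts with all $u_{ji}=0$. Then the states converge in mean square to a common random value $x_\infty$, whose mean is the initial average $\bar x$. Under the conditions of Lemma \ref{criterion},
\[
\|Lx\|\le C|x(0)-\bar x\one|,\quad
\operatorname{Var}x_\infty\le\frac{CP(0)^2}{n^2}|x(0)-\bar x\one|^2 .
\]
\end{lemma}

\begin{proof}
The quantity $Z=n^{-1}\sum_i(x_i+\sum_ju_{ji}/\eta_j)$ jumps by $P(0)f_i/n$ when $i$ is activated. Since $\sum_if_i=0$, it is a martingale. Its limiting variance is $P(0)^2n^{-2}\int_0^\infty\E|f|^2\dd t<\infty$. Second moments solve a linear differential equation with constant coefficients, so the integrable function $\E\operatorname{dist}(\xi,\mathbb R\xi^*)^2$ tends to zero. Hence $x_i-Z\to0$ in mean square.

In mode $\ell$, the initial state contributes $-\ell x(0)/D$ to $f$, and $\theta p_j/(s+\eta_j)$ times this to $u_j$. So $K\le C|x(0)-\bar x\one|$ in (\ref{smallgain}), which gives both bounds.
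\end{proof}

\textit{Remark:} The factor $P(0)$ is large for fast rules, so this variance need not be small. Our results concern agreement, not exact averaging.

\section{Limits to Acceleration}

\subsection{A speed limit for all linear protocols}

\begin{assumption}\label{degree}
There are no self-loops, and each agent has at most $\Delta$ neighbors.
\end{assumption}

\begin{lemma}\label{budget}
Under Assumptions \ref{basic} and \ref{degree}, suppose that a protocol attains rate $r$. Put $K_{jl}=\|sR_{jl}(s)/(s+1)\|^2$. Then there are $\rho_1,\dots,\rho_n>0$ such that, for every $i$,
\begin{equation}\label{eq:budget}
\sum_ja_{ij}^2\sum_lK_{jl}\,\rho_l^2\le36(\Delta+1)\rho_i^2 .
\end{equation}
\end{lemma}

\begin{proof}
Start from $\xi_i(0)=\pm\xi_i^*$ with independent fair signs. Let
\[
\rho_i=\min\{\|y_i-\mathbf p^T\xi_i\|:\ \mathbf p^T\xi_i^*=1\},
\]
the least error with which agent $i$ can predict its local average from its memory. These linear forms vanish on $\mathbb R\xi^*$, so their norms are finite. The minimum exists because a non-negative quadratic attains its infimum on an affine space. Let $e_i=y_i-\mathbf p^T\xi_i$ be a minimizer, and let $g_j=\mathbf c_j^T\psi_j$ be the jump of $x_j$.

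\textit{Part 1: Jumps cause prediction errors.} The process $e_i$ changes only when $i$ or one of its neighbors is activated. An activation of a neighbor $j$ adds $a_{ij}g_j$ to it. Splitting according to the last of these activations before time $t$, we get
\begin{multline*}
\E e_i(t)^2\ge e^{-(\Delta+1)t}\,\E e_i(0)^2\\
+\sum_{j\sim i}\int_0^te^{-(\Delta+1)(t-\tau)}\,\E(e_i+a_{ij}g_j)(\tau)^2\dd\tau .
\end{multline*}
Multiplying by $e^{2rt}$ and integrating gives
\[
(\Delta+1)\rho_i^2\ge\E e_i(0)^2+\sum_{j\sim i}\|e_i+a_{ij}g_j\|^2 .
\]
Since $a_{ii}=0$, we have $\E e_i(0)^2\ge1$, so $\rho_i>0$. The triangle inequality now yields
\begin{equation}\label{jumps}
\sum_ja_{ij}^2\|g_j\|^2\le4(\Delta+1)\rho_i^2 .
\end{equation}

\textit{Part 2: Prediction errors cause jumps.} For every real vector $\mathbf k$,
\begin{equation}\label{innovation}
\|\mathbf k^T\psi_l\|\ge|\mathbf k^T\mathbf b_l|\,\rho_l .
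\end{equation}
Indeed, if $\mathbf k^T\mathbf b_l\ne0$, then $\mathbf k^T\psi_l=(\mathbf k^T\mathbf b_l)(y_l-\mathbf p^T\xi_l)$ with $\mathbf p=(I-F_l)^T\mathbf k/(\mathbf k^T\mathbf b_l)$, and $\mathbf p^T\xi_l^*=1$ by (\ref{equil}).

Consider the smoothed velocity $V_j(t)=\int_0^te^{-(t-\tau)}\dd x_j(\tau)$. Since $\mathrm dx_j=g_j\dd t+g_j\dd\tilde N_j$ and $r\le1/2$, Young's inequality and (\ref{ito}) give $\|V_j\|\le2\|g_j\|+\|g_j\|$.

By (\ref{duhamel}), $V_j(t)$ is also a function of $\xi(0)$ plus an orthogonal term $\sum_l\int_0^t\mathbf k_{jl}(t-\tau)^T\psi_l(\tau-)\dd\tilde N_l(\tau)$. The Laplace transform of $\mathbf k_{jl}^T\mathbf b_l$ is $sR_{jl}/(s+1)$. So (\ref{ito}) and (\ref{innovation}) give
\[
\sum_lK_{jl}\rho_l^2\le\|V_j\|^2\le9\|g_j\|^2 .
\]
Combining this with (\ref{jumps}) proves (\ref{eq:budget}).
\end{proof}

\begin{theorem}\label{limit}
Under Assumptions \ref{basic} and \ref{degree}, every rate $r$ attained by any protocol satisfies
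\[
\frac{r^3}n\sum_{k\ge3,\ \lambda_k>0}\Big(\frac{\lambda_k}{1-\lambda_k}\Big)^2\le9\Delta(\Delta+1).
\]
In particular, for every $\delta\in(0,1/2]$ there is a network with gap $\delta$ on which every protocol has time constant at least $\delta^{-2/3}/11$.
\end{theorem}

\begin{proof}
Let $G$ be the derivative of $sR(s)/(s+1)$ at $0$. By Lemma \ref{aug}, $G$ is real and symmetric, and $LGL=L$. Since $\int_0^\infty t^2e^{-2rt}\dd t=1/(4r^3)$, Cauchy--Schwarz gives $K_{jl}\ge4r^3G_{jl}^2$. Also $(AG)_{il}^2\le\Delta\sum_ja_{ij}^2G_{jl}^2$. Hence (\ref{eq:budget}) implies
\[
\sum_{i,l}\big(\rho_i^{-1}(AG)_{il}\,\rho_l\big)^2\le9n\Delta(\Delta+1)/r^3 .
\]
By Schur's inequality, the left side is at least the sum of the squared moduli of the eigenvalues of $AG$.

Put $t_k=\lambda_k/\ell_k$ for $k\ge2$, and $\mu_k=v_1^TGv_k$. The identity $LGL=L$ says that, in the basis $v_k$, the block of $G$ with indices at least $2$ is $\diag(1/\ell_k)$. So the characteristic polynomial of $AG$ is
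\[
\Big(z-\mu_1-\sum_{k\ge2}\frac{\lambda_k\mu_k^2}{z-t_k}\Big)\prod_{k\ge2}(z-t_k).
\]
Suppose that the $t_k$ are distinct and the $\mu_k$ are nonzero. If $k\ge3$ and $\lambda_k>0$, the first factor runs from $-\infty$ to $+\infty$ on $(t_k,t_{k-1})$, so it has a root there. Thus the squared moduli of the roots sum to at least $\sum_{k\ge3,\lambda_k>0}t_k^2$. This inequality extends to all $t_k,\mu_k$ by continuity, and proves the first claim.

For the second, take a cycle of six agents with weights alternating between $1-\epsilon$ and $\epsilon$. Then $\lambda_2=\lambda_3=(1-3\epsilon+3\epsilon^2)^{1/2}$, which equals $1-\delta$ for some $\epsilon\in(0,1/2]$. With $\Delta=2$ we obtain $r^3\le1296\,\delta^2$.
\end{proof}

\textit{Remark:} This matches Theorem \ref{upper}(i). The obstruction is not confined to small networks. Take $A=(1-\epsilon)A_1+\epsilon A_2$ with small $\epsilon$, where $A_1$ is a perfect matching and $A_2$ is the walk on a cubic expander. Then $\ell_2\asymp\epsilon$ and at least half of the $\lambda_k$ are at least $1-2\epsilon$. So $r\le C\epsilon^{2/3}$ for arbitrarily large $n$.

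\subsection{Special case of periodic rings and tori}

In this subsection a common rule attains rate $r$ on $\mathbb Z_m^d$, where $m\ge6$ is even. All $h_i$ equal one function $h$, which is not identically zero by Lemma \ref{aug}. Put $\zeta=1/h$. By (\ref{RH}), the eigenvalues of $R(s)$ are $1/(\zeta(s)-\lambda_k)$. Lemma \ref{aug} therefore shows that $\zeta(0)=1$, and that $\zeta(s)$ is not an eigenvalue of $A$ at any other point of $\re s\ge-r$. Let
\[
W(s)=\frac1n\sum_k|\zeta(s)-\lambda_k|^{-2}.
\]
By translation invariance, $\sum_jK_{jl}$ does not depend on $l$. Summing (\ref{eq:budget}) over $i$ shows that it is at most $C$. Plancherel's theorem and Cauchy--Schwarz then give, for $s=\sigma+\ii\omega$,
\begin{align}
\int_{\mathbb R}\Big|\frac s{s+1}\Big|^2W(s)\dd\omega&\le C&&(\sigma\ge0),\label{B1}\\
W(s)&\le C(1+\sigma)^2/\sigma^3&&(\sigma>0).\label{B2}
\end{align}
Write $\zeta=(w+1/w)/2$ with $|w(s)|\le1$.

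\begin{lemma}\label{growth}
For $\sigma>0$ we have $w(\sigma)\in(-1,1)$. There is a positive function $q$ such that $\log q(\sigma)$ is $1$-Lipschitz in $\log\sigma$,
\[
q\asymp1-w+\tfrac1m\asymp\max\big\{\tfrac1m,\min\{1,|\zeta-1|^{1/2}\}\big\}
\]
on the positive axis, $q(r)\le C/m$ and $q(1)\ge c$. In particular, $q(\sigma)/\sigma$ is non-increasing and $r\le C/m$.
\end{lemma}

\begin{proof}
The spectrum of $A$ contains every $\cos(2\pi k/m)$, including $\pm1$. On the positive axis, $\zeta$ takes values in the circle $\mathbb R\cup\{\infty\}$, omits $\pm1$ and tends to $\infty$. So it stays outside $[-1,1]$, which is the first claim.

The map $w\mapsto(w+1/w)/2$ is an unbranched covering away from $\pm1$. Hence $w(\sigma)$ continues to a meromorphic map from $\re s>0$ into the sphere punctured at the $m$th roots of unity. Let $\mathfrak p$ be the hyperbolic density of that domain, with curvature $-1$. We bound it by Ahlfors' comparison method \cite{ahlfors}.

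Take consecutive roots of unity $z_0,z_1$. The M\"obius map sending $z_0,z_1,-z_0$ to $0,1,\infty$ takes $z_0e^{\ii\phi}$ to $\tan(\phi/2)/\tan(\pi/m)$. It maps the arc between $z_0$ and $z_1$ onto $(0,1)$, with derivative at least $cm$ in modulus. The hyperbolic density of $\mathbb C\setminus\{0,1\}$ is bounded below on $(0,1)$. By domain monotonicity, $\mathfrak p\ge cm$ on the unit circle.

Put $\varrho=1+C_1/m$, where $C_1$ is a large constant. Then $\mathfrak p_0(w)=2\varrho/(\varrho^2-|w|^2)$ is at most $\mathfrak p$ on the unit circle, and $\mathfrak p\to\infty$ at the punctures. The Laplacian of $\log(\mathfrak p_0/\mathfrak p)$ is $\mathfrak p_0^2-\mathfrak p^2$, so this function has no positive interior maximum. Thus $\mathfrak p_0\le\mathfrak p$ in the unit disc. The Schwarz--Pick lemma gives $\mathfrak p_0(w(\sigma))|w'(\sigma)|\le1/\sigma$. Therefore
\[
q=\min\{1,(\varrho-w)/(\varrho+w)\}
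\]
has the Lipschitz property. The comparisons follow from $\zeta-1=(1-w)^2/(2w)$.

On the unit disc, the function $z\mapsto m^2(\zeta(rz)-1)$ vanishes at $0$ and omits $m^2(\cos(2\pi k/m)-1)$ for $k=1,2,3$. These three values are bounded and separated, uniformly in $m$. By Montel's theorem all such functions form an equicontinuous family. Hence $|\zeta(cr)-1|\le m^{-2}$ for a small constant $c$, and so $q(r)\le C/m$.

Finally, $W\ge(|\zeta|+1)^{-2}$. By (\ref{B2}), $|\zeta(\sigma)|\ge2$ when $\sigma$ is a large constant. Hence $q(1)\ge c$, and $c\le q(1)\le q(r)/r\le C/(rm)$.
\end{proof}

For even $m$, this shows that Theorem \ref{upper}(ii) is optimal among common rules. On the ring a further loss occurs.

\begin{theorem}\label{ring}
On the ring of sufficiently large even length $n$:
\begin{enumerate}[(i)]
\item every common rule, with any finite number of registers, has time constant at least $c\,n\log^{2/3}n$, where $c$ is absolute;
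\item for fixed $M$, every common rule with $M$ registers has time constant at least $c_M\,n^{1+1/(6M-5)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts use the estimate
\begin{equation}\label{Wlower}
W\ge\frac c{(1-|w|+1/n)\,(|1-w|+1/n)^2}\qquad\text{if }|w|\ge\tfrac13 .
\end{equation}
To prove it, put $t=1-|w|+1/n$. At least $cnt$ of the $n$th roots of unity $z$ satisfy $|w-z|\le Ct$. These also satisfy $|w-\bar z|\le C(|1-w|+1/n)$. The eigenvalues of $A$ are the numbers $\re z$, and $|\zeta-\re z|=|w-z||w-\bar z|/(2|w|)$. Summing over these $z$ gives (\ref{Wlower}).

\textit{Part (i)}: We may assume $rn\ge(\log n)^{-2/3}$. If $1-|w|\le1/n$, then $W\ge cn$ by (\ref{Wlower}). By (\ref{B2}), this cannot happen in $\re s\ge\sigma_0=C_2n^{-1/3}$, for a large constant $C_2$. Hence
\[
g(z)=\frac{1+w(\sigma_0+z)}{1-w(\sigma_0+z)}
\]
is bounded and analytic in $\re z\ge0$, and is real on the real axis. Its real part is $(1-|w|^2)/|1-w|^2>0$. Where $|g|>2$ we have $|w|>1/3$, and (\ref{Wlower}) gives $W\ge c|g|^4/\re g$. So (\ref{B1}) on the line $\sigma=\sigma_0$ implies
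\begin{equation}\label{gbudget}
\int_{|g(\ii\omega)|>2}\frac{\omega^2}{1+\omega^2}\,\frac{|g(\ii\omega)|^4}{\re g(\ii\omega)}\dd\omega\le C .
\end{equation}

The Fej\'er--Riesz inequality \cite{duren}, transferred to the right half-plane, states that $\int_0^\infty|\varphi(t)|^2\dd t\le\frac12\int_{\mathbb R}|\varphi(\ii\omega)|^2\dd\omega$ for $\varphi$ in the Hardy space $H^2$. Apply it to $\varphi(z)=z^{1/2}g(z)(1+z/\tau)^{-2}$, where $0<\tau\le1$. This gives
\[
\Phi(\tau):=\int_0^\tau t\,g(t)^2\dd t\le8\int_{\mathbb R}\frac{|\omega|\,|g(\ii\omega)|^2}{(1+\omega^2/\tau^2)^2}\dd\omega .
\]
The set $|g|\le2$ contributes at most $C\tau^2$. On the rest we use Cauchy--Schwarz with (\ref{gbudget}) and the Poisson formula
\[
\int_{\mathbb R}\frac{\re g(\ii\omega)}{1+\omega^2/\tau^2}\dd\omega=\pi\tau g(\tau).
\]
Since $(\tau g(\tau))^2=\tau\Phi'(\tau)$, the result is
\begin{equation}\label{ode}
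\Phi(\tau)\le C(\tau\Phi'(\tau))^{1/4}+C\tau^2 .
\end{equation}

Put $\tau_1=n^{-1/6}$ and $\tau_2=n^{-1/12}$. We have $r\le C/n\le\sigma_0$. For $\sigma_0\le t\le\tau_1$, Lemma \ref{growth} thus gives $1-w(\sigma_0+t)\le Ct/(rn)<1$. Hence $g(t)\ge c\,rn/t$ on this interval, and
\begin{equation}\label{Philower}
\Phi(\tau_1)\ge c(rn)^2\log n\ge c(\log n)^{-1/3}.
\end{equation}
On $[\tau_1,\tau_2]$, the last term of (\ref{ode}) is therefore at most $\Phi/2$, so $\tau\Phi'\ge c\Phi^4$ there. Integrating gives $\Phi(\tau_1)^{-3}\ge c\log n$. With (\ref{Philower}), this yields $(rn)^2\le C(\log n)^{-4/3}$, as required.

\textit{Part (ii)}: The real rational function $\zeta-1=(1-h)/h$ has at most $M$ zeros and $M-1$ poles in $\mathbb C$, counted with multiplicity. Cut $[r,1]$ at their moduli. For each resulting interval $[t_-,t_+]$, factoring gives
\begin{equation}\label{monomial}
\zeta(s)-1=\mu s^p\exp\big(O(t_-/|s|+|s|/t_+)\big)
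\end{equation}
on $2t_-\le|s|\le t_+/2$. Here $\mu\ne0$ is real, and $p$ is the number of zeros minus the number of poles in $|s|\le t_-$. Different intervals with $p=2$ have different numbers of such zeros, all between $2$ and $M$. So at most $M-1$ intervals have $p=2$.

Call an interval short if $t_+<4t_-$. On every other interval, Lemma \ref{growth} gives
\[
q(\sigma)^2\asymp\max\{n^{-2},\min\{1,|\mu|\sigma^p\}\}.
\]
Cut these intervals again where $|\mu|\sigma^p$ crosses $n^{-2}$ or $1$. There are $O(M)$ pieces in all. Call one of the new pieces \emph{quadratic} if $p=2$ and $n^{-2}\le|\mu|\sigma^2\le1$ on it. We bound the growth of $q$ across each piece $[t_1,t_2]$.

If the piece is not quadratic, then $q(t_2)^2/q(t_1)^2\le Ct_2/t_1$. This is clear if it is short, if $p\le1$, or if $q$ is comparable to $1/n$ or to $1$ throughout. In the remaining case $q^2\asymp|\mu|\sigma^p$ with $p\ge3$, and the Lipschitz property forces $t_2/t_1\le C$. The inequality can be rewritten as
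\[
\frac{q(t_2)}{q(t_1)}\le C\,\frac{q(t_1)/t_1}{q(t_2)/t_2}.
\]
Since $q(\sigma)/\sigma$ is non-increasing, these pieces together multiply $q$ by at most $Cq(r)/(rq(1))\le C/(rn)$.

For a quadratic piece we claim that $t_2/t_1\le C(rn)^{-6}$. As $rn\le C$, we may assume that $\epsilon=\sqrt{t_1/t_2}$ is small. Put $\omega_0=\sqrt{t_1t_2}$, so that $|\mu|\omega_0^2\le\epsilon^2$. Since $\zeta(\omega_0)\notin[-1,1]$, Eq.~(\ref{monomial}) shows that $\mu>0$. For $\omega_0\le\omega\le2\omega_0$, it then gives $\zeta(\ii\omega)=\cosh\chi$ with $\chi=\ii\sqrt{2\mu}\,\omega(1+O(\epsilon))$. Since $w=e^{\pm\chi}$,
\[
1-|w|\le C\epsilon\sqrt\mu\,\omega_0,\qquad|1-w|\le C\sqrt\mu\,\omega_0 .
\]
Also $1/n\le\sqrt\mu\,t_1=\epsilon\sqrt\mu\,\omega_0$. By (\ref{Wlower}), $W(\ii\omega)\ge c/(\epsilon\mu^{3/2}\omega_0^3)$. Now (\ref{B1}) with $\sigma=0$ gives $\epsilon\mu^{3/2}\ge c$, that is, $t_2/t_1\le C\mu^3$. The claim follows from $\mu\asymp(q(t_1)/t_1)^2\le C(rn)^{-2}$.

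Each of the at most $M-1$ quadratic pieces multiplies $q$ by at most $t_2/t_1$. Altogether,
\[
cn\le q(1)/q(r)\le C(rn)^{-1-6(M-1)},
\]
so $rn\le Cn^{-1/(6M-5)}$.
\end{proof}

\section{Comparison of MLA and Accelerated Averaging}

We return to the models (\ref{mla}) and (\ref{aa}). On the torus, a DeGroot update at $i$ lowers $x^TLx$ by $f_i^2$, and $|f|^2\ge\ell_2\,x^TLx$. So the DeGroot model has time constant at most $2/\ell_2=O(m^2)$ for large $m$.

\begin{theorem}\label{compare}
Fix $d$ and let $m$ be sufficiently large. On $\mathbb Z_m^d$:
\begin{enumerate}[(i)]
\item if $d\ge3$, MLA with $\gamma=2-\sqrt{\ell_2}$ has time constant at most $4/\sqrt{\ell_2}=O(m)$;
\item if $d\le2$, MLA has time constant at least $cm^2$ for every real $\gamma$;
\item for every $d$, accelerated averaging has time constant at least $cm^2$ for every real $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
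We compute a noise threshold for each model, and then treat the two sides of it.

\textit{Part 1: The threshold.} Put $\eta=2-\gamma$ or $\eta=2-\beta$, and $u_i=(1-\eta)(x_i-z_i)$. For $\eta\ne1$, this change of variables turns both models into (\ref{multi}) with $J=0$ and $\kappa=2-\eta$. For MLA, $\theta=(1-\eta)^2$. For accelerated averaging, $\theta=(2-\eta)(1-\eta)$. In mode $\ell$, the matrix $\hat A$ is
\[
B_\ell=\begin{bmatrix}-\kappa\ell&1\\-\theta\ell&-\eta\end{bmatrix}.
\]
Let $Q=n^{-1}\sum_i\int_0^\infty e^{2rt}\E\psi_i\psi_i^T\dd t$. The stacked jump vector is $\hat A\xi$, and all entries of the normalized Fourier modes have modulus $n^{-1/2}$. Thus (\ref{duhamel}) and (\ref{ito}) give, whenever the terms are finite,
\begin{equation}\label{loop}
Q=Q_0+\Lambda(Q),\qquad\Lambda=\frac1n\sum_k\Lambda_{\ell_k}.
\end{equation}
Here $Q_0\succeq0$ is the contribution of the initial state, and
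\[
\Lambda_\ell(Q)=\int_0^\infty e^{2rt}B_\ell e^{tB_\ell}\,Q\,(B_\ell e^{tB_\ell})^T\dd t .
\]
Each $\Lambda_\ell$ preserves the semidefinite order. If $Q$ is integrated only over $[0,T]$, then (\ref{loop}) holds with $\preceq$.

Consider $\eta=r=0$ and $\ell>0$. Then $\kappa=2$, and $\theta$ is $1$ for MLA and $2$ for accelerated averaging. The solution of $B_\ell V+VB_\ell^T=-Q$ has
\begin{gather*}
V_{12}=\frac{Q_{22}}{2\theta\ell},\qquad V_{11}=\frac{Q_{11}+2V_{12}}{4\ell},\\
V_{22}=2\ell V_{12}+\theta\ell V_{11}-Q_{12}.
\end{gather*}
So $Q'=\Lambda_\ell(Q)=B_\ell VB_\ell^T$ has entries
\begin{gather*}
Q'_{11}=(\ell+\tfrac\theta4)Q_{11}-Q_{12}+\frac{Q_{22}}{4\ell},\\
Q'_{12}=\tfrac12\theta\ell\,Q_{11},\qquad Q'_{22}=\tfrac14\theta^2\ell\,Q_{11}+\tfrac\theta4Q_{22}.
\end{gather*}
As $m\to\infty$, the empirical law of the $\ell_k$ tends to that of $\ell=1-d^{-1}\sum_{j=1}^d\cos\phi_j$, with independent uniform angles. This law has mean $1$. Put $G_d=\E(1/\ell)$. Then $G_1=G_2=\infty$ and $G_3=1.516\ldots$ \cite{watson}. Jensen's inequality gives $G_d>1$. Applied to the average over triples of coordinates, it also gives $G_d\le G_3$ for $d\ge3$.

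Let $\Lambda_\infty$ be the average of the maps above under this law. For small $|\epsilon|$, the matrix
\[
Y_\epsilon=\begin{bmatrix}1&\theta/2\\\theta/2&\theta^2/(4-\theta)+\epsilon\end{bmatrix}
\]
is positive definite. The difference $\Lambda_\infty(Y_\epsilon)-Y_\epsilon$ is diagonal, with entries
\begin{equation}\label{threshold}
\frac{G_d}4\Big(\frac{\theta^2}{4-\theta}+\epsilon\Big)-\frac\theta4
\quad\text{and}\quad-\epsilon\Big(1-\frac\theta4\Big).
\end{equation}
If $G_d<(4-\theta)/\theta$, both are negative for small $\epsilon>0$. If $G_d>(4-\theta)/\theta$, both are positive for small $\epsilon<0$, and the first may be infinite. The threshold $(4-\theta)/\theta$ is $3$ for MLA and $1$ for accelerated averaging.

\textit{Part 2: Proof of (i).} Take $\eta=\sqrt{\ell_2}$ and $r=\eta/4$. For MLA we have $\det B_\ell=\ell$ and
\[
B_\ell(sI-B_\ell)^{-1}=\frac{sB_\ell-\ell I}{s^2+(\eta+\kappa\ell)s+\ell}.
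\]
Put $s=z-r$. For $\ell\ge\ell_2$, each entry becomes $(b_1z+b_0)/(z^2+a_1z+a_0)$ with $a_1\ge\ell$, $a_0\ge\ell/2$, $b_1=O(1)$ and $b_0=O(\sqrt\ell)$. Its squared norm is $(b_1^2+b_0^2/a_0)/(2a_1)\le C/\ell$. So $\Lambda_\ell$ has operator norm at most $C/\ell$. For $\ell=0$ the transform is $B_0/(s+\eta)$, and the bound is $C/\eta$.

Since $d\ge3$, the modes with $\ell_k\le t$ contribute at most $Ct^{1/2}+C/(n\eta)$ to $\Lambda$, and $n\eta\to\infty$. On $[t,2]$ the maps $\Lambda_\ell$ converge uniformly. Hence $\Lambda\to\Lambda_\infty$. As $G_d<3$, Eq.~(\ref{threshold}) gives $Y\succ0$ and $c>0$ with $\Lambda(Y)\preceq(1-c)Y$ for large $m$.

Choose $t_0$ with $Q_0\preceq t_0Y$. Integrate $Q$ over $[0,T]$, and let $t_T$ be least with $Q\preceq t_TY$. Then $t_T\le t_0+(1-c)t_T$, so $t_T$ is bounded in $T$. Thus $\|\hat A\xi\|<\infty$. The kernel of $\hat A$ is $\mathbb R\xi^*$, so rate $r$ is attained.

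\textit{Part 3: Proof of (ii) and (iii).} Suppose that rate $r$ is attained. For every $\eta$, including $\eta=1$, mode $\ell$ has characteristic polynomial
\[
s^2+(\eta+\kappa\ell)s+(\kappa\eta+\theta)\ell ,
\]
where $\kappa\eta+\theta$ equals $1$ or $2-\eta$. The mode $\ell=0$ forces $\eta>0$. For $\ell=\ell_2\le1/2$, both roots $s_\pm$ have real part less than $-r$. Therefore
\[
\frac2r\ge-\frac1{s_+}-\frac1{s_-}=\frac{\eta+\kappa\ell_2}{(\kappa\eta+\theta)\ell_2}\ge\frac\eta{4\ell_2}.
\]
It remains to show that $\eta\ge c$.

In both cases $G_d$ exceeds the threshold. Choose $Y=Y_\epsilon$ so that both entries in (\ref{threshold}) are positive. The difference remains positive definite if the average defining $\Lambda_\infty$ is weighted by a suitable continuous cutoff, with values in $[0,1]$, that vanishes near $\ell=0$. Now take $r=0$ in (\ref{loop}). Discarding the part removed by the cutoff and using continuity, we get $\Lambda(Y)\succeq(1+c)Y$ for all sufficiently small $\eta$ and large $m$.

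Sum (\ref{loop}) over a basis of initial states. The resulting $Q$ is finite, and it is positive definite because $B_\ell$ is invertible for $\ell>0$. Let $t>0$ be largest with $Q\succeq tY$. Then $Q\succeq\Lambda(Q)\succeq(1+c)tY$, a contradiction. Hence $\eta\ge c$ and $r\le C\ell_2$.
\end{proof}

\section{Conclusion}

For linear agents that have no clock and read only local averages, acceleration is limited by the noise that their own jumps create. With weights bounded below, this fixes the best worst-case time constant of a common rule at order $n\log^{2/3}n$, and at order $n^{1+1/(6M-5)}$ with $M\ge2$ registers, for even $n$. With arbitrary weights, it fixes the worst-case exponent of the inverse gap at $2/3$ for all protocols of the form (\ref{rule}). It also gives a reason to store the previous local average rather than the previous state: doing so raises the stability threshold on tori from $G_d=1$ to $G_d=3$. Table \ref{summary} collects the results for tori. We leave open whether agent-dependent rules can remove the logarithm on the ring, where Theorem \ref{limit} gives only a lower bound of order $n$.

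\begin{table}[h]
\centering
\caption{Best time constants on $\mathbb Z_m^d$, for fixed $d$ and large even $m$.}\label{summary}
\begin{tabular}{c|ccc}
 & Accel.\ averaging & MLA & Best common rule\\\hline
$d=1$ & $\Omega(m^2)$ & $\Omega(m^2)$ & $\Theta(m\log^{2/3}m)$\\
$d=2$ & $\Omega(m^2)$ & $\Omega(m^2)$ & $\Theta(m)$\\
$d\ge3$ & $\Omega(m^2)$ & $\Theta(m)$ & $\Theta(m)$
\end{tabular}
\end{table}

\end{document}
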